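\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Or}{\mathcal O}
\newcommand{\AS}{\texttt{AS-ZSL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sign}

\title{The worst-case convergence rate of a decomposition method
for lasso problems with zero-sum constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Cristofari's algorithm \AS\ solves the zero-sum lasso by alternating greedy
2-coordinate steps with almost cyclic sweeps. We determine its worst-case
asymptotic rate on problems with $n$ variables that have a non-zero solution and
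are strongly convex on the feasible set, with condition number at most $\kappa$.
For $n$ and $\kappa$ above absolute constants, the worst rate over data,
starting points and sweep orders is $1-\Theta(1/(n^2\kappa))$ per full gradient.
The greedy step alone guarantees $1-\Omega(1/(n\kappa))$ on smooth problems, so
a factor $n$ is lost. In our examples, the sweeps keep creating tiny non-zero
variables, and every greedy step is spent on removing one of them. The full
lower bound uses alternating forward and backward sweeps. For one fixed order,
we obtain the factor $n^2$ with bounded $\kappa$. We also show that, for
sufficiently large pairwise condition number, taking $n/4$ greedy steps after
each sweep leaves the order of the worst-case rate per sweep unchanged, whereas
taking $n$ steps gains at least a factor of order $n$.

\section{Introduction}
We are concerned with the zero-sum lasso
\begin{equation}\label{prob}
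\min\ \tfrac12\norm{Ax-y}^2+\lambda\norm x_1
\quad\text{subject to}\quad \sum_{i=1}^n x_i=0,
\end{equation}
with data $A\in\R^{m\times n}$, $y\in\R^m$ and $\lambda>0$, which is used for
variable selection with compositional covariates~\cite{lin14}.

The algorithm \AS\ of Cristofari~\cite{cri23} has two kinds of iterations. One
computes the full gradient, updates an active-set estimate and minimizes over a
\emph{maximal violating pair} (MVP). The other is a sweep of the almost cyclic
method AC2CD~\cite{cri19}, which pairs one large variable with each non-active
variable in turn. It is proved in~\cite{cri23} that all limit points are
optimal, but no rate is given. We ask what the best possible rate is.

Both ingredients have been studied separately. For AC2CD with bound constraints,
upper bounds appear in~\cite{cri19,cri22} and in recent work of Lee and
Yun~\cite{lee}. For unconstrained quadratics, Sun and Ye~\cite{sun} showed that
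cyclic coordinate descent may need $\Omega(n\kappa)$ sweeps per digit of
accuracy, where $\kappa$ is the condition number. Xiao, Xiao and
Sun~\cite{xiao} showed that forward-backward sweeps are slow as well. For the MVP
rule, linear convergence was proved by Lin~\cite{lin01} under non-degeneracy and
by List and Simon~\cite{list} without it. On smooth problems, each MVP step
multiplies the error by at most $1-\Omega(1/(n\kappa))$, while a step truncated
by a bound may gain arbitrarily little~\cite{ramesh}. Analyses of greedy methods
therefore amortize truncated steps against the others~\cite{kari,list}.

Sweeps never increase the objective, so one may expect \AS\ to be at least as
fast as the smooth greedy rate. We show that it is not, because sweeps can supply
a new truncated step forever. Assume that the objective is strongly convex on the
feasible set and that the solution is non-zero. Our results are the following.
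\begin{enumerate}
\item[(i)] For $n\ge12$ and $\kappa\ge324$, the worst asymptotic rate per full
gradient is $1-\Theta(1/(n^2\kappa))$. The lower bound uses forward-backward
sweeps and holds from the first iteration. Thus
$\Omega(n^2\kappa\log(1/\varepsilon))$ gradients may be needed to reduce the
error by a factor $\varepsilon\le1/8$, whereas the proximal gradient method needs
$O(\kappa\log(1/\varepsilon))$~\cite{nes}.
\item[(ii)] The factor $n^2$ also occurs with one fixed sweep order and bounded
$\kappa$.
\item[(iii)] Let $\chi\le\kappa$ be the pairwise condition number defined below,
and let the MVP step be repeated $r$ times. If $n\ge20$, $r\le n/4$ and
$\chi\ge108r$, the worst asymptotic rate per sweep is still
$1-\Theta(1/(n^2\chi))$. If $r\ge n$, it is at most $1-1/(2n\chi)$.
\end{enumerate}
Our lower bounds use suitable starting points near the solution, as the
initialization in~\cite{cri23} permits. After elimination of the constraint, the
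smooth part of our examples has the Hessian used by Sun and Ye~\cite{sun}. The new
ingredient is a set of \emph{decoy} variables that absorb all greedy steps and
are readmitted by the active-set estimate in time to be used again. We know of no
earlier lower bound for this combination of sweeps and greedy steps.

Section~\ref{sec:pre} collects basic inequalities and Section~\ref{sec:alg}
recalls the algorithm. Upper bounds are proved in Section~\ref{sec:up} and lower
bounds in Section~\ref{sec:low}. Section~\ref{sec:end} lists what remains open,
and Appendix~\ref{app} contains the construction for a fixed order.

\section{Preliminaries and optimality results}\label{sec:pre}
\subsection{Notation}
We write $e$ for the all-ones vector, $e_i$ for the coordinate vectors and $A^i$
for the columns of $A$. Inequalities between vectors are entrywise. Let
$\varphi(x)=\frac12\norm{Ax-y}^2$ and $f=\varphi+\lambda\norm\cdot_1$. Let
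$\sigma$ and $L$ be the minimum and the maximum of $\norm{Au}^2$ over unit
vectors with $e^Tu=0$, and put
\[
\Lambda=\max_{i,j}\norm{A^i-A^j}^2,\qquad \kappa=\frac L\sigma,\qquad
\chi=\frac{\Lambda}{2\sigma}\in[1,\kappa].
\]
\emph{Throughout, we assume that $\sigma>0$ and that the unique solution $x^*$
of~\eqref{prob} is non-zero.} The error is $\Delta(x)=f(x)-f(x^*)$. A \emph{pair
step} on $(i,j)$ is the exact minimization of $f$ along $\pm(e_i-e_j)$.

\subsection{Optimality conditions}
The right and left partial derivatives of $f$ are
\[
D_i^+(x)=\nabla_i\varphi(x)+\begin{cases}\lambda,&x_i\ge0,\\-\lambda,&x_i<0,\end{cases}
\qquad
D_i^-(x)=\nabla_i\varphi(x)+\begin{cases}\lambda,&x_i>0,\\-\lambda,&x_i\le0.\end{cases}
\]
If $x_i\ne0$, we call their common value $D_i(x)$. There is a multiplier $\mu^*$
with $D_i^-(x^*)\le\mu^*\le D_i^+(x^*)$ for all $i$. \emph{Strict complementarity}
means that both inequalities are strict whenever $x_i^*=0$. For $x\neq0$, the
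violation
\[
v(x)=\max_jD_j^-(x)-\min_iD_i^+(x)
\]
is non-negative, and a pair $(i,j)$ attaining it is a maximal violating pair.

\begin{lemma}\label{lem:basic}
Let $x\ne0$ be feasible.
\begin{enumerate}
\item[(i)] $\frac12\norm{A(x-x^*)}^2\le\Delta(x)\le n\,v(x)^2/(8\sigma)$.
\item[(ii)] A pair step from $x$ to $x'$ decreases $f$ by at least
$\frac12\norm{A(x-x')}^2$.
\item[(iii)] Let $0<v(x)<2\lambda$, and let $x+\xi(e_i-e_j)$ result from a step on
a maximal violating pair. Then no variable crosses zero, and $f$ decreases by at
least $\xi v(x)/2$. Either $f$ decreases by at least $v(x)^2/(2\Lambda)$, or the
step is \emph{truncated}, that is, it sets a non-zero variable to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
If $D^-(z)\le g\le D^+(z)$, then
$f(z')\ge f(z)+g^T(z'-z)+\frac12\norm{A(z'-z)}^2$. Taking $z=x^*$ and $g=\mu^*e$
gives the first inequality in (i). Taking $z=x'$ and $g$ orthogonal to the step
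gives (ii). At $z=x$, we can choose $g$ and a scalar $\nu$ with
$\norm{g-\nu e}_\infty\le v(x)/2$. Then
$\Delta(x)\le\norm{g-\nu e}^2/(2\sigma)$, which completes (i). In (iii), $f$ is
quadratic along the step until a variable reaches zero, with initial slope $-v(x)$
and curvature at most $\Lambda$. At that point the slope jumps by at least
$2\lambda>v(x)$, so the step goes no further. All claims follow.
\end{proof}

\section{The algorithm}\label{sec:alg}
We recall \AS\ from~\cite{cri23}. Its parameters are $p>0$ and
$\theta,\tau\in(0,1]$. It uses the multiplier function and the non-active set
\[
\mu(x)=\frac{\sum_{x_i\ne0}|x_i|^pD_i(x)}{\sum_i|x_i|^p},\qquad
\N^k=\{i\colon x_i^k\ne0\ \text{ or }\ |\pi_i^k|>\lambda\},
\]
where $\pi^k$ depends on the strategy.

\subsection{The two strategies}
\emph{Strategy MVP} sets $\pi^k=\nabla\varphi(x^k)-\mu(x^k)e$ and takes a pair
step on indices that minimize $D_i^+(x^k)$ and maximize $D_j^-(x^k)$ over $\N^k$.
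This pair attains $v(x^k)$. Indeed, $\mu(x^k)$ is an average of the $D_i(x^k)$
over the support, and $D_i^-(x^k)\le\mu(x^k)\le D_i^+(x^k)$ for $i\notin\N^k$.

\emph{Strategy AC2CD}, or a \emph{sweep}, sets $\pi^k=\pi^{k-1}$ and chooses a
\emph{pivot} $j$ with $|x_j^k|\ge\tau\norm{x^k}_\infty$. It then takes a pair step
on $(i,j)$ for each $i\in\N^k\setminus\{j\}$, in any order.

\subsection{Rounds and rates}
The method starts from any feasible $x^1$ with $f(x^1)<f(0)$ and applies Strategy
MVP once. After that it proceeds in \emph{rounds}. A round performs sweeps until
one of them satisfies
\begin{equation}\label{test}
f(x^k)-f(x^{k+1})\le\theta\max\{f(x^k),1\},
\end{equation}
and ends with one MVP iteration. We write $\AS(r)$ for the variant in which every
round ends with $r$ MVP iterations, so that $\AS=\AS(1)$.

A round costs $r$ full gradients. Since $f(x^k)$ converges, all late rounds
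contain exactly one sweep. Let $x^{[t]}$ be the point reached after $t$ rounds,
with $x^{[0]}=x^2$. The \emph{rate} of a run is
\[
\rho=\limsup_{t\to\infty}\Delta(x^{[t]})^{1/t},
\]
with $\rho=0$ if the run reaches $x^*$.

\section{Convergence analysis}\label{sec:up}
Consider an infinite run of $\AS(r)$, with arbitrary parameters, pivots and
orders. Let $\mathcal K$ be the set of MVP iterations that are followed by a
sweep. In this section, $o(1)$ refers to $k\to\infty$.

\begin{lemma}\label{lem:sweep}
For $k\in\mathcal K$, put $\beta_k=\sqrt{2n\Lambda(f(x^k)-f(x^{k+2}))}$. For large
$k\in\mathcal K$,
\[
v(x^{k+2})\le4\beta_k+o(1)\,v(x^k).
\]
\end{lemma}

\begin{proof}
At most $n$ pair steps lead from $x^k$ to $x^{k+2}$. By Lemma~\ref{lem:basic}(ii)
and the Cauchy--Schwarz inequality, any two points $z,z'$ of this chain satisfy
$\norm{A(z-z')}\le\beta_k/\sqrt\Lambda$. So the diameter of the chain tends to
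zero. The iterates stay away from $0$, since $f(x^k)\le f(x^1)<f(0)$. Hence, for
large $k$, the pivot $j$ of the sweep has a constant non-zero sign on the chain.
Each function $h_i=\nabla_i\varphi-D_j$ then varies by at most $\beta_k$ on the
chain.

Let $i\in\N^{k+1}$. Right after the step on $(i,j)$, we have
$0\in h_i+\lambda\partial|x_i^{k+2}|$. For $i=j$, this holds throughout. Therefore
\begin{equation}\label{near}
\operatorname{dist}\bigl(0,\,h_i(z)+\lambda\partial|x_i^{k+2}|\bigr)\le\beta_k
\quad\text{for all $z$ in the chain.}
\end{equation}

The number $\nu=\mu(x^k)-D_j(x^k)$ is an average of the differences
$D_i(x^k)-D_j(x^k)$, each at most $v(x^k)$ in absolute value. If $x_i^k$ and
$x_i^{k+2}$ have the same sign, the difference is at most $\beta_k$ in absolute
value, by~\eqref{near}. The other indices have $x^k_i=o(1)$, and so total weight
$o(1)$. Thus $|\nu|\le\beta_k+o(1)v(x^k)$.

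For $i\notin\N^{k+1}$ we have $x_i^{k+2}=0$ and $|h_i(x^k)-\nu|\le\lambda$, so
$|h_i(x^{k+2})|\le\lambda+|\nu|+\beta_k$. Together with~\eqref{near}, this shows
that at $x^{k+2}$ every interval $[D_i^-,D_i^+]$ is within $2\beta_k+o(1)v(x^k)$
of $D_j$.
\end{proof}

Call $x$ \emph{regular} if $\nabla_i\varphi(x^*)+\lambda\sgn(x_i)=\mu^*$ whenever
$x_i\ne0$.

\begin{lemma}\label{lem:reg}
We have $x^k\to x^*$. For all large $k$, the point $x^k$ is regular and
$v(x^k)^2\le2\Lambda\Delta(x^k)$.
\end{lemma}

\begin{proof}
The iterates are bounded, so Lemma~\ref{lem:sweep} gives $v(x^{k+2})\to0$ along
$\mathcal K$. Lemma~\ref{lem:basic}(i) and monotonicity give $x^k\to x^*$.

At a regular point, $D^-(x)\le\mu^*e+A^TA(x-x^*)\le D^+(x)$. Hence
$v(x)^2\le\Lambda\norm{A(x-x^*)}^2\le2\Lambda\Delta(x)$.

Fix $h$ with $x_h^*\ne0$, so that $D_h(x^k)\to\mu^*$. If $x_i\ne0$, then
$|D_i(x)-D_h(x)|\le v(x)$. There are finitely many numbers
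$\nabla_i\varphi(x^*)\pm\lambda$, so every late sweep ends at a regular point. A
late MVP step from a regular point has $v=o(1)$, so no variable crosses zero. A
variable that leaves zero has its relevant one-sided derivative within $v$ of
$D_h$. Thus the next point is regular too.
\end{proof}

\begin{theorem}\label{th:up}
Every run of $\AS(r)$, for any $r\ge1$, satisfies $\rho\le1-1/(9n^2\chi)$.
\end{theorem}

\begin{proof}
Both $\beta_k^2$ and $v(x^k)^2$ are $O(\Delta(x^k))$. For large $k\in\mathcal K$,
Lemmas~\ref{lem:basic}(i) and~\ref{lem:sweep} therefore give
\[
\Delta(x^{k+2})\le8n^2\chi\bigl(\Delta(x^k)-\Delta(x^{k+2})\bigr)+o(1)\Delta(x^k).
\]
So $\Delta(x^{k+2})/\Delta(x^k)\le1-1/(1+8n^2\chi)+o(1)$, once per round.
\end{proof}

The bound improves by a factor $n$ if truncated steps can be controlled. The first
case below is the known smooth rate~\cite{lin01,ramesh}. The second adapts the
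idea of List and Simon~\cite{list} of measuring progress over a block of
consecutive steps.

\begin{proposition}\label{prop:fast}
If strict complementarity holds, or if $r\ge n$, then $\rho\le1-1/(2n\chi)$.
\end{proposition}

\begin{proof}
Consider the MVP steps of a late round. Let $G$ be their total decrease and $V$
the smallest of their violations. We claim that $G\ge V^2/(4\Lambda)$. By
Lemma~\ref{lem:basic}(iii), we may assume that all steps are truncated. Variables
in the support of $x^*$ no longer vanish. Under strict complementarity, a regular
point has no other non-zero variables, so this case cannot occur.

Let $r\ge n$. The step lengths sum to at most $2G/V$, so every difference
$\nabla_i\varphi-\nabla_l\varphi$ varies by at most $B=2\Lambda G/V$ during these
steps. Some variable $i$ is set to zero twice. It therefore leaves zero at an
iteration $k$, say upwards, and next returns to zero at an iteration $k'>k$. If
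$l$ is its partner at $k'$, then
\[
\nabla_i\varphi(x^k)+\lambda=\min_jD_j^+(x^k),\qquad
v(x^{k'})=\nabla_i\varphi(x^{k'})+\lambda-D_l^+(x^{k'}).
\]
Unless $x_l^k\ge0>x_l^{k'}$, the quantity $D_l^+-\nabla_l\varphi$ is no smaller at
$k'$ than at $k$, and so $v(x^{k'})\le B$. In the remaining case, $l$ left zero
downwards at an iteration in $[k,k')$. With $h$ in the support of $x^*$, we had
$\nabla_l\varphi-\lambda\ge D_h$ at that iteration and
$\nabla_i\varphi+\lambda\le D_h$ at $k$. So $v(x^{k'})\le2B$. In both cases
$V\le2B$, which is the claim.

By Lemma~\ref{lem:basic}(i), $G$ is at least $1/(n\chi)$ times the error at the
end of the round. So each late round divides the error by at least $1+1/(n\chi)$.
\end{proof}

\section{Lower bounds}\label{sec:low}
From now on, the pivot is a variable of largest absolute value. This is admissible
for every $\tau$, and it is the choice made in the experiments of~\cite{cri23}.

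\subsection{Problems with decoy variables}\label{sub:frame}
We label the variables as follows: a variable $0$, \emph{leaves} $1,\dots,N$ with
$N\ge9$, and some \emph{decoys}. The indices $0,\dots,N$ form the \emph{core}. The
matrix $A$ is square and invertible, with
\[
A^0=\sqrt K\,e_0,\qquad A^i=e_i\quad(1\le i\le N),\qquad K\ge1.
\]
Let $x_0^*=N$, let $x_i^*=-1$ on the leaves, and let $x^*$ vanish on the decoys.
Let $s\in\{\pm1\}^n$ agree with the signs of $x^*$ on the core. Set $\lambda=1$,
$y=Ax^*+A^{-T}s$ and
\[
w=A(x-x^*),\qquad q=A^Tw,\qquad \Or=\{x\colon s_ix_i\ge0\text{ for all }i\}.
\]
We call $q_i$ the \emph{price} of variable $i$. Since $\nabla\varphi(x)=q-s$,
\[
f(x)-f(x^*)=\tfrac12\norm w^2+\sum_i(|x_i|-s_ix_i).
\]
Thus $x^*$ is the solution, and $\Delta=\frac12\norm w^2$ on $\Or$. Put
$\delta=1/(K+1)$.

\begin{lemma}\label{lem:frame}
Let $x^1\in\Or$ be feasible and sufficiently close to $x^*$. Then $f(x^1)<f(0)$,
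every round has one sweep, and the pivot is always $0$. All computed points lie in
$\Or$ and satisfy $\norm{x-x^*}_1\le1/100$ and $\norm q_\infty<1/2$. Moreover:
\begin{enumerate}
\item[(i)] A pair step minimizes $\norm w^2$ on the part of its line in $\Or$. For
a leaf $i$, the step on $(i,0)$ replaces both $q_i$ and $q_0$ by
$(1-\delta)q_i+\delta q_0$ and leaves the other core prices unchanged.
\item[(ii)] Strategy MVP decreases a variable of largest price among those that
can decrease within $\Or$. It increases one of smallest price among those that can
increase within $\Or$.
\item[(iii)] $\mu(x)$ is the average of the prices with weights proportional to
$|x_i|^p$. If iteration $k$ is a sweep and $x_i^k=0$, then $i\in\N^k$ if and only
if $s_i(q_i-\mu)<0$ at $x^{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All steps stay in the level set of $x^1$, which shrinks to $x^*$ as $x^1\to x^*$.
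This gives the two bounds, the pivot and~\eqref{test}. On $\Or$, we have
$D_i^\pm=q_i$ for a move that stays in $\Or$ and $D_i^\pm=q_i\pm2$ for one that
leaves it. As prices differ by less than $1$, no step leaves $\Or$, and (ii)
holds. A move $\xi(e_i-e_0)$ adds $\xi$ to $q_i$ and $-K\xi$ to $q_0$, which gives
(i). Finally, $\pi_i=q_i-\mu-s_i$ and $|q_i-\mu|<1$ give (iii).
\end{proof}

\subsection{Forward and backward sweeps}
In the \emph{alternating order}, the variables are listed once and for all, and
successive sweeps traverse $\N^k$ forwards and backwards in turn.

\begin{theorem}\label{th:low}
Let $r\ge1$ and $N\ge9$ be integers, let $K\ge r$ and $p>0$, and put $n=N+2r+1$.
There is an instance of~\eqref{prob} with $\chi\le108K$ and $\kappa\le324rK$ that
has the following property. For all $\theta$ and $\tau$, there are starting points
$x^1\ne x^*$, arbitrarily close to $x^*$, from which $\AS(r)$ with the alternating
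order satisfies
\[
\Delta(x^{[t]})\ge\frac14\Bigl(1-\frac{20}{KN^2}\Bigr)^t\Delta(x^1)
\qquad\text{for all }t\ge0.
\]
\end{theorem}

We use decoys $a_1,\dots,a_r$ with $s_a=1$ and $b_1,\dots,b_r$ with $s_b=-1$. For
a small $\eta\in(0,1)$, their columns are
\begin{align*}
A^a&=2A^0-A^1-\eta(A^N-A^1)+\sqrt K\,e_a,\\
A^b&=2A^0-A^N+\eta(A^N-A^1)+\sqrt K\,e_b.
\end{align*}
Their prices are therefore
\begin{equation}\label{prices}
\begin{split}
q_a&=2q_0-q_1-\eta(q_N-q_1)+Kx_a,\\
q_b&=2q_0-q_N+\eta(q_N-q_1)+Kx_b.
\end{split}
\end{equation}
The variables are listed as
\[
0,\ 1,\ a_1,\dots,a_r,\ 2,\dots,N-1,\ b_1,\dots,b_r,\ N.
\]
The leaf prices will increase along the list. A forward sweep reaches the $a$'s
when $q_0=q_1$, so it barely moves them. It then carries $q_0$ up to $q_N$, which
lifts the $a$'s above all other prices.

Let $d_i=q_{i+1}-q_i$ for $1\le i<N$, and let $R=e^Td=q_N-q_1$. Let $S$ be the
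lower shift matrix of order $N-1$, and put
\[
T=(1-\delta)(I-\delta S)^{-1},\qquad
T_{il}=(1-\delta)\delta^{i-l}\quad(i\ge l).
\]
We say that a forward sweep starts in a \emph{ready state} if all decoys vanish,
the decoys in $\N^k$ are exactly the $a$'s, and
\[
d\ge0,\qquad R>0,\qquad |q_0-q_1|\le\sqrt\eta\,R.
\]
In this subsection, $O(\cdot)$ and $o(1)$ refer to $\eta\to0$. They may depend on
$N,K,r,p$, but not on the state.

\begin{lemma}\label{lem:two}
For small $\eta$, two rounds lead from a ready state with increments $d$ to a
ready state with increments $d''\ge(1-o(1))T^TTd$.
\end{lemma}

\begin{proof}
Let $R$ keep its initial value, and write $\approx$ for equality up to $o(1)R$.

\emph{The forward sweep.} The step on $(1,0)$ makes $q_0=q_1$ and changes these
prices by at most $\sqrt\eta R$. Put $u=A^0-A^1-\eta(A^N-A^1)$, so that
$A^a-A^0=u+\sqrt Ke_a$. Now $u^Tw=-\eta(q_N-q_1)<0$. The step on $(a,0)$ sets
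\[
x_a=\frac{-u^Tw}{\norm u^2+K}
\]
and multiplies $u^Tw$ by $K/(\norm u^2+K)$. Hence all the $a$'s become positive
and of size $O(\eta)R$, and these steps change prices by $O(\eta)R$.

By Lemma~\ref{lem:frame}(i), the prices after the sweep satisfy $q_1'\approx q_1$,
$q_0'=q_N'$ and $q_i'\approx(1-\delta)q_i+\delta q_{i-1}'$ for $2\le i\le N$. Thus
$d'\approx Td\ge0$. In particular, all core prices lie in $[q_1',q_N']$ up to
$o(1)R$, and $R'=q_N'-q_1'\ge(1-\delta-o(1))R\ge R/3$.

\emph{The MVP iterations.} By~\eqref{prices},
\begin{equation}\label{top}
q_a\approx q_N'+R',\qquad q_b\approx q_N'.
\end{equation}
As long as some $a$ is positive, Lemma~\ref{lem:frame}(ii) shows that Strategy MVP
decreases a positive $a$ and increases a core variable. Their prices differ by at
least $R'$, so the unconstrained minimizer of $\norm w^2$ has step length at least
$R'/\Lambda$. This exceeds $x_a=O(\eta)R$, and the step stops at $x_a=0$. It
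changes prices by $O(\eta)R$, so~\eqref{top} persists. After $r$ iterations, all
decoys vanish and $|q_0-q_N|=O(\eta)R$.

\emph{The estimate.} At the last MVP iteration, the decoys have weight $o(1)$ in
$\mu$. The weight of each leaf is bounded below by a positive constant $\omega_0$.
Considering leaf $1$, we get $\mu\le q_N'-\omega_0R'+o(1)R$. By~\eqref{top}, all
decoy prices exceed $\mu$. By Lemma~\ref{lem:frame}(iii), the next sweep includes
the $b$'s and excludes the $a$'s.

\emph{The second round.} Reverse the leaves, exchange $a$ with $b$, and negate
$x-x^*$. The argument above used $d\ge0$ and $q_0=q_1$ only up to $o(1)R$, so it
applies again. Reversal turns $T$ into $T^T$. We end with all decoys zero, exactly
the $a$'s admitted, $|q_0-q_1|=O(\eta)R$ and $d''\approx T^TTd$.

All entries of $T^TT$ are positive and $d\ge0$, so each entry of $T^TTd$ is at
least a fixed positive multiple of $R$. Hence $d''\ge(1-o(1))T^TTd>0$. For small
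$\eta$, we also get $|q_0-q_1|\le\sqrt\eta\,e^Td''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\emph{Conditioning.} With the core listed first and
$E=\operatorname{diag}(\sqrt K,1,\dots,1)$,
\[
A=\begin{pmatrix}E&EC\\0&\sqrt KI\end{pmatrix},\qquad
A^{-1}=\begin{pmatrix}E^{-1}&-C/\sqrt K\\0&I/\sqrt K\end{pmatrix},
\]
where $C$ has $2r$ columns of squared norm at most $5$. So
$L\le K(1+\sqrt{10r})^2\le18rK$ and $1/\sigma\le(1+\sqrt{10r/K})^2\le18$. Also
$\norm{A^i-A^0}^2\le3K$ for every column, so $\Lambda\le12K$. The bounds on $\chi$
and $\kappa$ follow.

\emph{A slow profile.} Let $\psi_i=\sin(\pi i/N)>0$ for $1\le i<N$. We have
$(S+S^T)\psi=2\cos(\pi/N)\psi$ and $SS^T\psi\le\psi$. Since
$\delta/(1-\delta)^2\le2/K$,
\[
(T^TT)^{-1}\psi\le\frac{1+\delta^2-2\delta\cos(\pi/N)}{(1-\delta)^2}\,\psi
\le\Bigl(1+\frac{2\pi^2}{KN^2}\Bigr)\psi.
\]
Multiplying by the non-negative matrix $T^TT$ gives
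$T^TT\psi\ge(1-2\pi^2/(KN^2))\psi$. Put $\varrho=1-20/(KN^2)\ge3/4$. As
$2\pi^2<20$, for small $\eta$ Lemma~\ref{lem:two} shows that $d\ge\alpha\psi$
implies $d''\ge\varrho\alpha\psi$, for any $\alpha>0$.

\emph{The start.} For a small $\alpha>0$, let $\bar x$ have zero decoys,
$d=\alpha\psi$, $q_0=q_1$ and $q_0/K+\sum_{i=1}^Nq_i=0$. The last condition is
feasibility. Take $x^1=\bar x+\eta R(e_N-e_{b_1})$. This is the situation before
the last MVP iteration of the second round in Lemma~\ref{lem:two}. So $x^{[0]}$ is
a ready state with $d\ge(1-o(1))\alpha\psi$, and by induction
\begin{equation}\label{dlow}
d\ge(1-o(1))\varrho^{\,l}\alpha\psi\quad\text{at }x^{[2l]},\qquad l\ge0.
\end{equation}

\emph{The error.} Let $\bar q$ be the mean of the leaf prices, and let
\[
W(d)=\sum_{i=1}^N(q_i-\bar q)^2=\frac1N\sum_{1\le i<j\le N}(q_j-q_i)^2.
\]
This function is quadratic and is non-decreasing in $d\ge0$. Since $q_i=w_i$ on
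the leaves, $\Delta\ge W(d)/2$. At $\bar x$, the core prices have mean zero for
the weights $(1/K,1,\dots,1)$, so
\[
2\Delta(\bar x)=\frac{q_0^2}K+\sum_{i=1}^Nq_i^2
\le\frac{(q_1-\bar q)^2}K+W(\alpha\psi)\le2W(\alpha\psi).
\]
Hence $\Delta(x^1)\le(1+o(1))W(\alpha\psi)$. For small $\eta$, \eqref{dlow} gives
$\Delta(x^{[t]})\ge\frac13\varrho^t\Delta(x^1)$ for even $t$. For odd $t$, use
$\Delta(x^{[t]})\ge\Delta(x^{[t+1]})$ and $\varrho\ge3/4$.
\end{proof}

Theorems~\ref{th:up} and~\ref{th:low}, with $K=\kappa_0/324$ or $K=\chi_0/108$,
determine the worst-case rate.

\begin{corollary}
Fix $p,\theta,\tau$. Take suprema over instances with $n$ variables, starting
points, admissible pivots and sweep orders.
\begin{enumerate}
\item[(i)] If $n\ge12$ and $\kappa_0\ge324$, then for \AS
\[
1-\frac{6480}{(n-3)^2\kappa_0}\le\sup_{\kappa\le\kappa_0}\rho
\le1-\frac1{9n^2\kappa_0}.
\]
\item[(ii)] If $n\ge20$, $r\le n/4$ and $\chi_0\ge108r$, then for $\AS(r)$ we have
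$\sup_{\chi\le\chi_0}\rho=1-\Theta(1/(n^2\chi_0))$, with absolute constants.
\end{enumerate}
\end{corollary}

For $\chi_0\ge27n$, the choice $r=\lfloor n/4\rfloor$ can thus cost
$\Omega(n^3\chi_0)$ full gradients per digit. By Proposition~\ref{prop:fast}, the
choice $r=n$ eventually costs only $O(n^2\chi_0)$.

\begin{remark}
Our instance violates strict complementarity, as Proposition~\ref{prop:fast}
requires for large $n$. This is not needed over any fixed number $t_0$ of rounds.
In the definition of $y$, multiply the decoy entries of $s$ by $1-\epsilon$, with
$\epsilon>0$ small. Then $x^*$ is a strictly complementary solution, and each
decoy price is shifted by $\epsilon s_i$. The proof of Lemma~\ref{lem:two} applies
while $\epsilon\le\eta^2R$, with $u^Tw+\epsilon$ in place of $u^Tw$.
By~\eqref{dlow}, the bound of Theorem~\ref{th:low} then holds for all $t\le t_0$
if $\epsilon$ is small enough.
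\end{remark}

\subsection{Sweeps in a fixed order}
The factor $n^2$ does not depend on reversing the sweeps.

\begin{theorem}\label{th:fixed}
There is an absolute constant $C$ such that, for infinitely many $n$, some
instance of~\eqref{prob} with $\kappa\le C$ has the following property. Let $p=1$,
and let every sweep traverse $\N^k$ in increasing order of the indices. For all
$\theta$ and $\tau$, there are starting points $x^1\ne x^*$, arbitrarily close to
$x^*$, from which \AS\ satisfies
\[
\Delta(x^{[t]})\ge\tfrac14(1-C/n^2)^t\Delta(x^1)\qquad\text{for all }t\ge0.
\]
\end{theorem}

Here the leaf prices form a travelling wave, and a used decoy stays excluded for
many sweeps. We therefore attach a group of decoys to every leaf. A group is
readmitted while its leaf has a low price, and is used when the crest passes. The
proof is in Appendix~\ref{app}.

\section{Conclusions}\label{sec:end}
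Under strong convexity on the feasible set, the convergence theorem
of~\cite{cri23} can be strengthened to the asymptotic rate
$1-\Omega(1/(n^2\kappa))$. No better order in $n$ and $\kappa$ holds for all the
starting points and sweep orders that the algorithm allows.

Our upper bounds do not estimate the length of the initial phase. For a fixed
order, we have determined the dependence on $n$ at bounded $\kappa$, but not the
joint dependence on $n$ and $\kappa$. Our lower bounds do not cover random orders
or a prescribed rule for computing $x^1$.

\appendix
\section{Proof of Theorem~\ref{th:fixed}}\label{app}
We use the setting of Subsection~\ref{sub:frame} with $K=1$. We choose an absolute
constant $J$, then a large $N$, and then a small $\eta$. Constants in $O(N^{-a})$
are absolute, while those in $O(\eta)$ may depend on $N$ and $J$.

\subsection{A sweep without decoys}
Let $M$ be the linear map on $(q_0,\dots,q_N)$ that averages $q_0$ with
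$q_1,\dots,q_N$ in turn. It fixes $e$ and preserves $e^\perp$. Put
$\omega=2\pi/(N+1)$.

\begin{lemma}\label{lem:spec}
For large $N$, the restriction of $M$ to $e^\perp$ has a simple eigenvalue
$Z=\exp(-\mathrm i\omega+O(N^{-2}))$. It has an eigenvector $\zeta$ with
$\zeta_0=\zeta_N$ and $\zeta_j=\exp(\mathrm ij\omega+O(N^{-2}))$ for
$1\le j\le N$. All its eigenvalues other than $Z$ and $\bar Z$ have smaller
modulus.
\end{lemma}

\begin{proof}
The range of $M$ lies in $\{q_0=q_N\}$. There, $M$ performs $N$ steps of the
recurrence $\xi_t=(\xi_{t-N}+\xi_{t-1})/2$. So its eigenvalues are $0$ and the
$N$th powers of the roots of
\[
z^{N-1}(2z-1)=1,
\]
and a root $z$ gives the eigenvector $(z^N,z,\dots,z^N)$.

With $z=\exp(\vartheta/N)$, the left side tends to $\exp\vartheta$ uniformly on
$|\vartheta|\le3\pi$. By Hurwitz's theorem, for large $N$ this disc contains
exactly three solutions, all simple: $0$, a solution
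$\vartheta_1\to2\pi\mathrm i$, and $\bar\vartheta_1$. Taking logarithms gives
$(N+1)\vartheta_1/N=2\pi\mathrm i+O(N^{-2})$. Hence
$z_1=\exp(\vartheta_1/N)=\exp(\mathrm i\omega+O(N^{-3}))$, which yields $Z=z_1^N$
and $\zeta$.

For $|z|>1/2$, the quantity $|z|^{N-1}|2z-1|$ increases strictly with $|z|$ and
with $|\arg z|$. So a root with $|z|\ge|z_1|$ has $|z|\le1$ and
$|\arg z|\le\arg z_1$, and is one of the three above. The root $1$ corresponds to
the eigenvector $e$.
\end{proof}

\subsection{The instance}
Put $\gamma=N^{-2}$ and $h=\lfloor N/2\rfloor$. For a leaf $j$, let $j'$ be the
leaf congruent to $j-\lfloor N/6\rfloor$ modulo $N$. \emph{Group} $j$ consists of
$J$ decoys $a$ with $s_a=1$ and $A^a=e_0+u^j+e_a$, where
\[
u^j=(1+\gamma)(e_j-e_0)-\eta e_{j'}\quad(j<N),\qquad
u^N=\gamma(e_0-e_h)-\eta e_{N'}.
\]
Thus $n=(J+1)N+1$. The leaves are listed in increasing order. For $j<N$, group $j$
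comes right after leaf $j$. Group $N$ comes right after group $h$.

We have $A=\bigl(\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\bigr)$, where $B$
has absolute column sums at most $2$ and absolute row sums at most $3J$. Hence
$\kappa\le(1+\sqrt{6J})^4$.

A decoy $a$ in group $j$ has price $P_j-\eta q_{j'}+x_a$, where
\[
P_j=q_j+\gamma(q_j-q_0)\quad(j<N),\qquad P_N=q_0+\gamma(q_0-q_h).
\]
Put $g=-(u^j)^Tw$ and $b=\norm{u^j}^2/(1+\norm{u^j}^2)\le3/4$. The step on $(a,0)$
gives
\[
x_a'=\max\{0,\ bx_a+(1-b)g\}.
\]
Afterwards $g\le x_a'$, with equality if $x_a'>0$. Let $g_j$ be the value of $g$
when a sweep reaches group $j$. Iterating over the visited members, we find that
\begin{equation}\label{group}
\sum_{a\in\text{group }j}x_a'\le(1-4^{-J})\sum_{a\in\text{group }j}x_a+J|g_j|.
\end{equation}
If $g_j>0$, all visited members are positive after the sweep.

\subsection{The induction}
Call $x^1,x^3,\dots$ \emph{checkpoints}; these are the points where Strategy MVP
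is applied. Let $X$ be the sum of the decoy variables. The columns of $B$ sum to
$1-\eta$, so feasibility gives $\sum_{j=0}^Nq_j=-\eta X$. Decompose the projection
of the core price vector on $e^\perp$ as $\operatorname{Re}(c\zeta)+\tilde q$,
where $c\in\mathbb C$ and $\tilde q$ lies in the invariant subspace of the
remaining eigenvalues. By Lemma~\ref{lem:spec}, that subspace has a norm
$\norm\cdot_*$ in which $M$ has norm less than $|Z|$.

The \emph{phase} of group $j$ is $\alpha_j=\arg c+j\omega$, modulo $2\pi$. With
$C_1=4^{J+1}NJ$ and an absolute constant $C_0$ fixed below, we prove at every
checkpoint:
\begin{enumerate}
\item[(I)] $\norm{\tilde q}_*\le\sqrt\eta\,|c|$ and $X\le C_1\eta|c|$;
\item[(II)] the MVP step sets to zero a positive decoy from a group with
$|\alpha_j|\le C_0/N$.
\end{enumerate}
For $x^1$, add $\operatorname{Re}(c_0\zeta)$ to the core entries of $x^*$, with
$c_0>0$ small, and then add $\eta c_0\sum_a(e_a-e_0)$. This point is feasible and
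satisfies (I), and all its decoys are positive.

\emph{Consequences of (I).} Leaf $j$ and all members of group $j$ have prices
$|c|(\cos\alpha_j+O(N^{-2}))$. The largest core price is $|c|(1+O(N^{-2}))$. So
there is an absolute $C_0$ such that a decoy whose price is at least every core
price has $|\alpha_j|\le C_0/N$. Fix $J=\lceil C_0\rceil+1$. As $p=1$, the weights
in $\mu$ are within $1/100$ in total of $1/2$ for the pivot and $1/(2N)$ for each
leaf. Since the core prices sum to $-\eta X$, we get $|\mu|\le0.6|c|$.

\emph{From (I) and (II) to the next checkpoint.} The MVP step has length
$O(\eta)|c|$ and does not increase $X$. We check along the sweep that
\begin{equation}\label{gj}
|g_j-\eta q_{j'}|\le\eta|c|/10,\qquad |g_j|\le2\eta|c|.
\end{equation}
While this holds, \eqref{group} shows that decoy moves are $O(\eta)|c|$. Core
prices then follow the sweep without decoys up to $O(\eta)|c|$, so the first bound
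for the next group implies the second. For $j<N$, the preceding step makes
$q_j=q_0$, so $g_j=\eta q_{j'}$. When group $N$ is reached, the moves of group $h$
have total length at most $2C_1\eta|c|$. Hence
$\gamma|q_0-q_h|\le6\gamma C_1\eta|c|\le\eta|c|/10$ for large $N$. This
proves~\eqref{gj}.

The new core price vector is thus the image of the old one under $M$, up to
$O(\eta)|c|$. Together with~\eqref{group}, this gives
\begin{equation}\label{amp}
c^{\rm new}=Zc\,(1+O(\eta)),\qquad
X^{\rm new}\le(1-4^{-J}/2)\,C_1\eta|c|.
\end{equation}
The first part of (I) persists because $M$ has norm less than $|Z|$ on the
subspace of $\tilde q$, and $\eta=o(\sqrt\eta)$. The second persists because
$|Z|=1-O(N^{-2})$. Every phase decreases by an amount in $[5/N,7/N]$.

During the sweep, $q_{j'}=|c|(\cos(\alpha_j-\pi/3)+O(N^{-1}))$. Since
$\cos(5\pi/12)>1/4$, \eqref{gj} also gives
\begin{equation}\label{alive}
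g_j>0\quad\text{whenever}\quad -C_0/N\le\alpha_j\le3\pi/4+7/N.
\end{equation}

\emph{Proof of (II).} Assume (I) up to the present checkpoint and (II) before it.
First consider the exact profile $\operatorname{Re}(c\zeta)$ with $|c|=1$, for
which $q_0=q_N$. If its maximum is not attained at $N$, it is attained at some
leaf $j$ with $q_j>q_0$, and $P_j$ exceeds it. If it is attained at $N$, then
$q_h<q_0$, and $P_N$ exceeds it. By compactness, the excess of $\max_jP_j$ over
the largest core price has a positive lower bound. So, under (I) and for small
$\eta$, all members of some group $j$ have prices above every core price. For this
group, $|\alpha_j|\le C_0/N$.

We claim that this group has a positive member. Follow $\alpha_j$ backwards in
time until it first exceeds $3\pi/4$, or until $x^1$ is reached. In the first
case, the prices of the group at that checkpoint are below $-0.7|c|<\mu$, so the
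next sweep visits all its members. In the second case, all members are positive at
the start. From then on, by~\eqref{alive}, the sweeps leave every visited member
positive. By (II), members are removed one at a time, and only while
$|\alpha_j|\le C_0/N$. This holds for at most $2C_0/5\le J-1$ earlier checkpoints
of this period, which proves the claim.

By Lemma~\ref{lem:frame}(ii), the MVP step therefore decreases a positive decoy
whose price exceeds every core price. Its phase is at most $C_0/N$ in absolute
value. The violation is at least $|c|$ and the decoy is $O(\eta)|c|$, so the step
stops when the decoy vanishes. This proves (II) and closes the induction.

\emph{The error.} Under (I), $\Delta=\frac N4|c|^2(1+O(N^{-1}))$ at every
checkpoint. By~\eqref{amp}, for small $\eta$ the quantity $|c|^2$ is multiplied by
$1-O(N^{-2})$ between checkpoints. Since $\Delta(x^{[t]})\ge\Delta(x^{2t+3})$ and
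$n=(J+1)N+1$, the theorem follows. \qed

\end{document}
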